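# Perfect Pre-Processing for Discrimination Prevention at Square-Root Individual Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-processing for discrimination prevention has three goals: remove dependence on the protected group, preserve the data distribution, and change no individual by much. Calmon et al. (2017) combined them in an optimization problem whose size is exponential in the number of features. For every feature distribution and metric, we determine within a factor of 32 the distortion at which the first two goals can always be met exactly. We then give algorithms that avoid the optimization. If a reversible Markov chain forgets a record in $t$ steps, then $O(\sqrt{t\log(1/p)})$ of its moves erase membership in groups of probability $p$. This bound on expected distortion holds for *every* individual, however atypical. The data distribution is preserved exactly, and discrimination is made exponentially small in polynomial time. A second algorithm never sees an individual's protected attributes, yet controls $k$ of them at once with $O(\sqrt{kt})$ moves at any fixed tolerance. For $n$ weakly dependent features, both algorithms are optimal up to a factor $\sqrt{\log n}$.

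## 1 Introduction

A decision rule can disadvantage a protected group without ever using group membership, because other features carry the same information. Pre-processing addresses this *disparate impact* by transforming the data before any model sees it. The transformation can itself be unjust, since it rewrites the records on which people are judged.

Calmon, Wei, Natesan Ramamurthy and Varshney (2017) made this concern explicit. They ask for a randomized mapping that controls discrimination, keeps the data distribution close to the original, and bounds the expected distortion of each individual separately. They observe that replacing every record by a fresh sample achieves the first two goals perfectly, and they reject this because it discards the individual. This leaves three questions. How much of a record must really be discarded? Can a good mapping be computed when there are many features? Can it be done when the protected variable may not be used?

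Other repair methods match group distributions one feature at a time (Feldman et al., 2015; Johndrow and Lum, 2017), transport groups to a barycenter (del Barrio et al., 2018), or perturb the inputs of a fixed model (Wang et al., 2019). Zhou and Marecek (2023) study transport that is blind to the group. Where these methods control distortion, they do so on average over the population.

In this work we answer the three questions with guarantees for every individual.

1. The distortion needed for exact parity at zero utility loss is, up to universal constants, an expansion radius of the feature distribution (Theorem 1).
2. A polynomial-time mapping obtains the effect of resampling by a Markov chain with roughly the square root of the number of changes (Theorem 2).
3. A square-root bound also holds without access to the individual's protected attributes, for many attributes at once (Theorem 3).

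We also show that an existing model, left unchanged, can be made to reproduce any fair decision rule with the same overall decision rates (Theorem 4).

The closest results concern algorithmic transport in high dimension. Marton (1986) bounded the average cost of a coordinate-by-coordinate coupling to a product measure. Etesami et al. (2020) efficiently move *most* points of a product space into a given set, and Beigi et al. (2025) give efficient transport from and to product measures with small *average* cost. Such guarantees do not protect individuals. For example, take uniform features in $\{0,1\}^n$, $n$ even, and let the group consist of the strings that are lexicographically at most $x=0101\ldots01$. The coordinate-by-coordinate coupling makes $O(\sqrt n)$ changes on average. However, each zero of $x$ is forced given its prefix and must become a fair coin, so $x$ suffers at least $n/4$ expected changes. Cutting off long trajectories changes the output distribution. To our knowledge, no efficient distribution-preserving repair with a square-root bound for every input was known, even for uniform features.

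Several of our tools are borrowed. Transport along a heat flow is due to Otto and Villani (2000). Moving only the net flux across each edge appears in discrete diffusion models (Zhang et al., 2023; Gourevitch et al., 2026). Etesami et al. use a logarithmic potential to count changes. Our exact simulation follows the pseudo-marginal idea (Andrieu and Roberts, 2009), and our repetition of a kernel for a geometric time resembles cycle walking (Black and Rogaway, 2002). The blind algorithm is a lifted Metropolis chain (Gustafson, 1998; Diaconis et al., 2000), analyzed by the usual martingale decomposition of additive functionals (Kipnis and Varadhan, 1986). What is new is a pair of constructions whose potentials are controlled from every starting point, with no independence or curvature assumption.

## 2 General Formulation

A record $(D,X,Y)$ consists of a protected variable $D$ with finitely many values, features $X$ in a finite set $\mathcal X$, and a binary outcome $Y$. Write $\mu=p_X$ and assume it has full support. A randomized mapping $p_{\hat X,\hat Y|D,X,Y}$ produces the transformed record. As in Calmon et al., the joint distribution is taken as given. Logarithms are natural unless marked otherwise.

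### 2.1 Discrimination Control

Let $J(a,b)=|a/b-1|$. Calmon et al. require $J(p_{\hat Y|D}(y|d),p_Y(y))\le\epsilon$. We will mostly impose the stronger condition

$$J\big(p_{\hat X|D}(x|d),\mu(x)\big)\le\epsilon\qquad\text{for all }d,x. \tag{1}$$

By averaging, the same ratio bound then holds for every decision computed from $\hat X$.

### 2.2 Distortion Control

Given a metric $\delta$ on $\mathcal X$, a mapping has *individual distortion* at most $c$ if

$$\mathbb E\big[\delta(x,\hat X)\mid D=d,X=x,Y=y\big]\le c\qquad\text{for all }d,x,y. \tag{2}$$

The expectation is only over the randomness of the mapping. An additive charge for changing the outcome would increase our upper bounds by at most that charge.

### 2.3 Utility Preservation

The utility loss is zero if $p_{\hat X,\hat Y}=p_{X,Y}$. All our mappings draw $\hat X$ without looking at $Y$, and then draw $\hat Y\sim p_{Y|X}(\cdot|\hat X)$. The same feature mapping therefore serves at training and application time, and $\hat X\sim\mu$ implies zero utility loss. The mappings also satisfy the Markov condition of the non-convex "suppressed" formulation of Calmon et al., in which the classifier may not use $D$.

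We call such a mapping *perfect* if (1) holds with $\epsilon=0$. Equivalently, $\hat X$ has law $\mu$ and is independent of $D$.

### 2.4 Access to the Distribution

Our algorithms never enumerate $\mathcal X$. They use a Markov chain $P$ that is reversible, meaning $\mu(x)P(x,z)=\mu(z)P(z,x)$. The main example is the Gibbs sampler, which redraws one random feature given the others. A *query* is one step of $P$, or one draw from $p_{D|X}$, at a chosen point.

Let $t\ge1$ be an integer such that $J(P^t(x,z),\mu(z))\le1/2$ for all $x,z$. Define the step sizes

$$\sigma^2=\max_x\sum_zP(x,z)\delta(x,z)^2,\qquad \bar\sigma=\max\{\delta(x,z):P(x,z)>0\}.$$

Both are at most 1 for the Gibbs sampler and Hamming distance. Simply running the chain for $t$ steps can cost distortion of order $\sigma t$.

Write $Pg(x)=\sum_zP(x,z)g(z)$. Since $P^t(x,\cdot)\ge\mu/2$, the operator $P^t$ at least halves the sup norm of any function of $\mu$-mean zero. Also, $\|P^tf-1\|_\infty\le1/2$ for any probability density $f$ with respect to $\mu$. Hence, for mean-zero $g$, a density $f$, and $i\ge jt$,

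$$\|P^ig\|_\infty\le2^{-j}\|g\|_\infty\quad(j\ge0),\qquad\|P^if-1\|_\infty\le2^{-j}\quad(j\ge1). \tag{3}$$

## 3 Theoretical Properties

### 3.1 Feasibility

We first set computation aside. Fix $\mu$, $\delta$ and $p\in(0,1/2]$. Let $c^*(p)$ be the infimum of the values $c$ with the following property. For every $p_{D,X,Y}$ with feature marginal $\mu$ and all $p_D(d)\ge p$, some mapping has zero utility loss, makes $\hat Y$ independent of $D$, and satisfies (2).

For $B\subseteq\mathcal X$, let $B^r$ be the set of points within distance $r$ of $B$. Let $r(p)$ be the least $r\ge0$ such that

$$\mu(B^r)\ge\min\{\mu(B)/p,\ 3/4\}\qquad\text{for all }B.$$

**Theorem 1.** *For every $\mu$, $\delta$ and $p$,*
$$r(p)/8\le c^*(p)\le4r(p).$$
*The upper bound is achieved by a perfect mapping.*

In the worst case, then, making every downstream model fair costs only a constant factor more than making one outcome fair.

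*Proof.* For the upper bound, let $r=r(p)$, $\nu=p_{X|D=d}$ and $\alpha=(\nu+\mu)/2$. Then $\mu/2\le\alpha\le\mu/p$. We claim that $\alpha(B)\le\mu(B^{2r})$ for all $B$. Let $C=\mathcal X\setminus B^{2r}$. The sets $B^r$ and $C^r$ are disjoint, so one of them has mass at most $1/2$.

- If $\mu(B^r)\le1/2$, then $\mu(B^r)\ge\mu(B)/p\ge\alpha(B)$.
- If $\mu(C^r)\le1/2$, then $\alpha(C^r)\ge\mu(C^r)/2\ge\mu(C)$. Hence $\alpha(B)\le1-\mu(C)=\mu(B^{2r})$.

By Hall's theorem for measures (Strassen, 1965), the claim gives a kernel $K$ with $\alpha K=\mu$ that moves no point farther than $2r$. Apply $K$ a random number of times, namely $i\ge1$ times with probability $2^{-i}$. The expected distortion is at most $4r$ from every point. Since $\nu K=2\mu-\mu K$, the output law telescopes:

$$\sum_{i\ge1}2^{-i}\nu K^i=\sum_{i\ge1}\big(2^{-(i-1)}\mu K^{i-1}-2^{-i}\mu K^i\big)=\mu.$$

For the lower bound, let $c$ have the defining property and fix $B$. Choose a probability measure $\nu\le\mu/p$ with $\nu(B)=\min\{\mu(B)/p,1\}$. Define a binary $D$ by $p_{D|X}(1|x)=p\,\nu(x)/\mu(x)$, and set $Y=\mathbf 1\{X\in B^{4c}\}$. Zero utility loss forces $\hat Y=\mathbf 1\{\hat X\in B^{4c}\}$. Parity and Markov's inequality give

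$$\mu(B^{4c})=\Pr(\hat X\in B^{4c}\mid D=1)\ge\tfrac34\nu(B)=\min\Big\{\frac{3\mu(B)}{4p},\frac34\Big\}.$$

Apply this inequality twice. Since $(3/(4p))^2\ge1/p$, we obtain $r(p)\le8c$. ∎

### 3.2 Using the Protected Variable

The kernel above comes from a matching on all of $\mathcal X$. We now construct a mapping that can be sampled for one individual at a time.

Fix a group $d$. Put $p=p_D(d)$ and $f=p_{D|X}(d|\cdot)/p$, so that the group has feature law $f\mu$. Let $\gamma=t/(t+1)$, and let $G$ satisfy $\Pr(G=i)=(1-\gamma)\gamma^i$ for $i\ge0$. Its mean is $t$. Define

$$u_i=\mathbb E\big[P^{\,i+G}f\big].$$

A *trial of index $i$ from $x$* draws a fresh $G$, runs the chain from $x$ for $i+G$ steps, and draws a group label at the endpoint. It succeeds if the label is $d$, which has probability $p\,u_i(x)$.

A *step of index $i$* from the current point $x$ has three parts, with all trials independent and of index $i$.

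1. Propose $z\sim P(x,\cdot)$.
2. Let $U$ be one plus the number of successes in $m-1$ trials from $x$. Let $V$ be the number of successes in $m$ trials from $z$.
3. Move to $z$ with probability $(1-V/U)_+$, and otherwise stay.

**Algorithm 1.** Given an integer $L\ge1$, set $m=\lceil400(L+1)^2t/p^2\rceil$. Start at the individual's features. Draw $G$ and make $G$ steps of index 0. Then make one step of each index $0,1,\ldots,Lt-1$, and output the final point.

For large $m$, a step accepts the proposals that a Metropolis chain targeting $u_i\mu$ would reject. Each move then lowers $\log u_i$. The geometric averaging ensures $u_{i+1}\le(1+1/t)u_i$ everywhere, so no individual can regain this height quickly.

**Theorem 2.** *Algorithm 1 has $\hat X\sim\mu$ exactly and satisfies (1) with $\epsilon=2^{-L}$. For every individual $(d,x)$, and simultaneously for every metric $\delta$,*
$$\mathbb E\big[\delta(x,\hat X)\mid d,x\big]\le\sigma\sqrt t\,\Big(\sqrt{2\log(1/p_D(d))}+8\Big). \tag{4}$$
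*It makes $O(L^4t^3/p_D(d)^2)$ queries in expectation. There is also a perfect mapping that satisfies (4).*

The proof is in Appendix A. The bound (4) does not depend on $L$. Tighter discrimination control costs computation, but no further allowance for distortion.

The order of (4) cannot be improved in general. On $\{0,\ldots,\ell\}$ with the usual distance, take $\mu(i)\propto2^{-i}$, $P(i,i-1)=\alpha/3$ and $P(i,i+1)=\alpha/6$, where $0<\alpha\le1$. The spectral gap is $\Omega(\alpha)$, so $t=O(\ell/\alpha)$, while $\sigma^2\le\alpha$. For the group $\{X=\ell\}$, the bound (4) is $O(\ell)$. Since $\mu$ has mean at most 1, a perfect mapping must move this group by at least $\ell-1$.

### 3.3 Suppressing the Protected Variable

Algorithm 1 hides $D$ from the classifier but uses it during pre-processing, which may be forbidden. Moreover, $k$ binary attributes can form $2^k$ groups, making its running time exponential in $k$. We remove both difficulties for *univariate* control, in which attributes are considered one at a time.

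Let $D=(D_1,\ldots,D_k)\in\{0,1\}^k$ indicate membership in any $k$ groups, which may overlap. For $\epsilon\in(0,1]$ we require

$$\mathbb E\Big[\big(\Pr(D_j=1\mid\hat X)-\Pr(D_j=1)\big)^2\Big]\le\epsilon^2\qquad\text{for all }j. \tag{5}$$

By Cauchy–Schwarz, every decision $\tilde Y$ computed from $\hat X$ then satisfies

$$J\big(p_{\tilde Y|D_j}(y|v),p_{\tilde Y}(y)\big)\le\frac{\epsilon}{p_{D_j}(v)\sqrt{p_{\tilde Y}(y)}}.$$

Set $L=\lceil\log_2(8/\epsilon)\rceil$, $T=\lceil(8t/\epsilon)^2\rceil$ and $s=\epsilon T/4$. Define the $\mathbb R^k$-valued functions

$$g(x)=\mathbb E[D\mid X=x]-\mathbb E[D],\qquad\phi=\sum_{i=0}^{Lt-1}P^ig.$$

Each individual carries a random vector $\xi$, which we call an account. Most proposed changes are charged to the account and never made.

**Algorithm 2.** Start at the individual's features $x$, with $\xi\sim N(0,s^2I_k)$. Draw $N$ uniformly from $\{1,\ldots,T\}$, repeat the following $N$ times, and output $x$.

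1. Propose $z\sim P(x,\cdot)$. Let $\Delta=\phi(x)-\phi(z)$ and $\lambda=(|\xi+\Delta|^2-|\xi|^2)/(2s^2)$.
2. With probability $(1-e^{-\lambda})_+$, replace $x$ by $z$. Otherwise, replace $\xi$ by $\xi+\Delta$.

In the implementation, $\Delta$ is replaced by the Monte Carlo estimate described in Appendix B, where the next result is proved.

**Theorem 3.** *Algorithm 2 does not use the individual's value of $D$. It has $\hat X\sim\mu$ exactly, satisfies (5), and makes $\mathrm{poly}(k,t,1/\epsilon)$ queries. For every $x$, and simultaneously for every metric $\delta$,*
$$\mathbb E\big[\delta(x,\hat X)\mid x\big]\le10\,\sigma\sqrt{kt}\,/\epsilon.$$

### 3.4 A Note on Accuracy

Preserving the distribution does not by itself ensure that the right people receive favorable decisions. The next result shows that this can also be arranged.

Let $h$ be an existing model on $\mathcal X$, each of whose outputs has probability at least $q$ under $\mu$. Let $S$ be any randomized decision based on $(D,X)$ that is independent of $D$ and has the same law as $h(X)$. For instance, $S$ may be the most accurate such decision. Evaluating $h$ and drawing $S$ now also count as queries.

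**Theorem 4.** *For $\theta\in(0,1/2]$ there is a perfect mapping, which draws $S$ internally, such that $\Pr(h(\hat X)\ne S\mid D=d)\le\theta$ and*
$$\mathbb E\big[\delta(x,\hat X)\mid d,x\big]=O\Big(\bar\sigma\sqrt{t\log\tfrac1{p_D(d)\,q\,\theta}}\Big)$$
*for all $d,x$. For each $L\ge1$, a version with the same distortion bound uses $\mathrm{poly}(L,t,1/p_D(d),1/q,1/\theta)$ expected queries. It satisfies (1) with $\epsilon=4\cdot2^{-L}$ and has disagreement probability at most $(1+\epsilon)\theta$.*

The proof is in Appendix C. Under the perfect mapping, the error of $h(\hat X)$ on the *true* outcome exceeds that of $S$ by at most $\theta$. Every other model applied to $\hat X$ also satisfies parity.

### 3.5 Robustness and Conditional Control

Suppose the distribution used for the queries is inaccurate. The distortion bounds are unaffected, since they hold for every input. A fixed kernel cannot increase total variation distance or the maximal ratio error between two input laws. Hence the error in each group's output law is at most the error in the model of that group.

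To control discrimination conditionally on a context variable, use a chain that never changes that variable and apply the theorems within each stratum. Mixing is then needed only within strata.

## 4 Application to Weakly Dependent Features

Let $\mathcal X=\{0,1\}^n$, $n\ge2$, with Hamming distance. Let $\mu$ be a Markov random field on a graph of bounded degree, whose single-feature conditional probabilities are bounded away from 0 and 1. Assume that the Gibbs sampler satisfies the log-Sobolev inequality

$$\mathrm{Ent}_\mu(F^2)\le\tau\,\mathcal E(F),\qquad\mathcal E(F)=\tfrac12\sum_{x,z}\mu(x)P(x,z)\big(F(x)-F(z)\big)^2, \tag{6}$$

with $\tau=O(n)$. Here $\mathrm{Ent}_\mu(W)=\mathbb E[W\log(W/\mathbb EW)]$. This covers independent features with nondegenerate marginals. It also covers bounded-degree Ising models with bounded fields in the interior of the tree-uniqueness region (Chen et al., 2021). Constants below depend only on the bounds just assumed. The dependence of $D$ and $Y$ on the features is arbitrary.

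**Proposition 5.** *For every such $\mu$, every $p\in[2^{-n},1/2]$ and every $k\le n$:*

*(a) $c^*(p)=\Theta\big(\sqrt{n\log(1/p)}\big)$.*

*(b) Algorithm 1 has individual distortion $O\big(\sqrt{n\log n\,\log(1/p)}\big)$ on groups of probability at least $p$. Algorithm 2 has individual distortion $O\big(\sqrt{kn\log n}/\epsilon\big)$.*

*(c) There are $k$ attributes for which every mapping with $\hat X\sim\mu$ that satisfies (5), with $\epsilon$ below a small constant, changes $\Omega(\sqrt{kn})$ features on average.*

*Proof.* We use two standard consequences of (6) for reversible chains with nonnegative spectrum (Diaconis and Saloff-Coste, 1996). They are $\mathrm{Var}_\mu(F)\le\tau\mathcal E(F)/2$ and $t=O\big(\tau\log\log(3/\min_x\mu(x))\big)$. The second gives $t=O(n\log n)$, and (b) follows.

For (c), take an independent set $I$ of the graph with $|I|=\Omega(n)$. By repeating attributes, we may assume $k\le|I|$. Choose $k$ disjoint blocks of size $w=\lfloor|I|/k\rfloor$ in $I$, and let $\Sigma_j$ be the sum of the features in block $j$. Given the features outside $I$, those inside are independent. Let $D_j$ indicate that $\Sigma_j(X)$ is above its conditional median, breaking ties at random so that the $D_j$ are conditionally independent fair bits.

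Then $\mathbb E[(2D_j-1)\Sigma_j(X)]$ is the mean absolute deviation from the conditional median. It is $\Omega(\sqrt w)$, by comparison of the second and fourth moments. Since $\mathrm{Var}_\mu(\Sigma_j)=O(w)$, condition (5) gives $\mathbb E[(2D_j-1)\Sigma_j(\hat X)]=O(\epsilon\sqrt w)$. For small $\epsilon$, each block therefore undergoes $\Omega(\sqrt w)$ expected changes. This proves (c).

For the lower bound in (a), use these attributes with $k=\min\{|I|,\lfloor\log_2(1/p)\rfloor\}$. Every value of $D$ has probability at least $p$. Theorem 1 gives a perfect mapping with distortion at most $4r(p)\le32c^*(p)$, and (c) applies to it.

For the upper bound, fix a nonempty $B$ and an integer $r\ge1$, and let $F=(r-\delta(\cdot,B))_+$. Then $\mathcal E(F)\le\mu(B^r)/2$. Jensen's inequality on the support of $F$, together with (6), gives

$$r^2\mu(B)\log\frac1{\mu(B^r)}\le\mathrm{Ent}_\mu(F^2)\le\frac\tau2\,\mu(B^r).$$

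Suppose $2^{-i}<\mu(B)\le2^{1-i}$ with $i\ge1$, and $\mu(B^r)<\min\{2\mu(B),3/4\}$. The logarithm is then at least $i/8$, so $r^2<8\tau/i$. Thus radius $\lceil\sqrt{8\tau/i}\rceil$ either doubles the mass or raises it to $3/4$. Each doubling lowers $i$. With $\ell=\lceil\log_2(1/p)\rceil\le n$, we get

$$r(p)\le\sum_{i=1}^{\ell}\big\lceil\sqrt{8\tau/i}\,\big\rceil=O(\sqrt{n\ell}),$$

and Theorem 1 completes the proof. ∎

Resampling changes a constant fraction of the features of these records. For fixed $p$, a fraction of order $n^{-1/2}$ is necessary in the worst case, and is sufficient for every individual.

## 5 Conclusions

Exact parity and exact preservation of the data distribution are compatible with small distortion for everyone precisely when the feature distribution expands. For rapidly mixing distributions, square-root distortion is attainable in polynomial time, even without access to the individual's protected attributes.

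The algorithms need a model of the population that can be sampled, and their polynomial running times are large. We do not know whether the factor $\sqrt{\log n}$ in Proposition 5(b) can be removed efficiently, or whether the factor $1/\epsilon$ in Theorem 3 can be made logarithmic.

## Appendix A. Proof of Theorem 2

For later use, we prove two lemmas for an arbitrary $\gamma\in(0,1)$. Put $\beta=t\log(1/\gamma)$. By definition,

$$u_{i+1}=Pu_i,\qquad u_i=(1-\gamma)P^if+\gamma u_{i+1}. \tag{7}$$

Since $f\le1/p$ and $\Pr(G\ge t)=e^{-\beta}$, (3) gives

$$\tfrac12e^{-\beta}\le u_i\le1/p,\qquad\|u_i-1\|_\infty\le2^{-j}\quad(i\ge jt,\ j\ge1). \tag{8}$$

**Lemma 1.** *A step of index $i$ maps the law $u_i\mu$ to $u_{i+1}\mu$. Let $\tilde a(x,z)$ be its probability of accepting a proposal $z$ from $x$. With $a(x,z)=(1-u_i(z)/u_i(x))_+$ and $\eta=e^\beta/(p\sqrt{2m})$,*
$$\tilde a\le a+\eta,\qquad a^2\le\tilde a\log\frac{u_i(x)}{u_i(z)}+\eta^2. \tag{9}$$

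*Proof.* Write $u=u_i$ and $w=p\,u(x)$. Let $U_0\sim\mathrm{Bin}(m,w)$ be independent of $V$, and put $Z=U_0-V$. The variable $U$ has the size-biased law of $U_0$. Therefore

$$\tilde a=\frac{\mathbb E[Z_+]}{mw},\qquad a=\frac{(\mathbb EZ)_+}{mw}.$$

Exchanging $x$ and $z$ changes the law of $Z$ to that of $-Z$. Hence

$$u(x)\tilde a(x,z)-u(z)\tilde a(z,x)=u(x)-u(z).$$

By reversibility, the net mass entering $z$ is $\mu(z)\sum_xP(z,x)(u(x)-u(z))=\mu(z)(Pu-u)(z)$. This proves the first claim.

Next, $\mathrm{Var}Z\le m/2$ and $0\le\mathbb E[Z_+]-(\mathbb EZ)_+\le\frac12\sqrt{\mathrm{Var}Z}$. By (8),

$$0\le\tilde a-a\le\frac1{w\sqrt{8m}}\le\eta.$$

If $u(z)\le u(x)$, the second inequality in (9) follows from $a\le\tilde a$ and $a\le\log(u(x)/u(z))$. Otherwise $a=0$ and $v=-\mathbb EZ>0$. The inequality $Z_+\le(Z+v)^2/(4v)$ gives $\tilde a\le1/(8vw)$. Also, $\log(u(z)/u(x))\le v/(mw)$. The product of these bounds is $1/(8mw^2)\le\eta^2$, as required. ∎

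If a step of index $i$ starts at $x$ and ends at $x'$, call $\log(u_i(x)/u_i(x'))$ its *drop*. Segment 0 consists of any number of steps of index 0, followed by the indices $0,\ldots,t-1$. For $j\ge1$, segment $j$ consists of the indices $jt,\ldots,(j+1)t-1$.

**Lemma 2.** *Along any sequence of points, the total drop in segment $j$ is at most $H_j$, where*
$$H_0=\log(2/p)+\beta,\qquad H_j=(2+4\beta)2^{-j}\quad(j\ge1).$$

*Proof.* Suppose the step of index $i$ goes from $x_i$ to $x_{i+1}$. Over the indices $i_0,\ldots,i_1-1$, the total drop is

$$\log u_{i_0}(x_{i_0})-\log u_{i_1}(x_{i_1})+\sum_{i=i_0}^{i_1-1}\log\frac{u_{i+1}(x_{i+1})}{u_i(x_{i+1})}.$$

The extra steps of index 0 only change the point at which the first term is evaluated.

In segment 0, the first two terms sum to at most $\log(2/p)$ by (8). By (7), each ratio is at most $1/\gamma$, so the last term is at most $\beta$.

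In segment $j\ge1$, each of the first two terms is at most $2^{-j}$. Moreover, $u_i\ge1/2$ and

$$u_{i+1}-u_i=(1-\gamma)(u_{i+1}-P^if)\le2(1-\gamma)2^{-j}.$$

The last term is thus at most $4t(1-\gamma)2^{-j}\le4\beta2^{-j}$. ∎

*Proof of Theorem 2.* Now $\gamma=t/(t+1)$, so $\beta\le1$.

**Output law.** Let $A$ be the kernel of a step of index 0. Lemma 1 and (7) give $(1-\gamma)f\mu=(u_0\mu)(I-\gamma A)$. After the first $G$ steps, the law of the group is therefore

$$\sum_{i\ge0}\gamma^i(u_0\mu)(I-\gamma A)A^i=u_0\mu.$$

The remaining steps map it to $u_{Lt}\mu$, and (1) follows from (8). The map $f\mapsto u_{Lt}$ is linear, fixes constants, and is the same for all groups. The group densities, weighted by $p_D$, average to 1. Hence $\hat X\sim\mu$.

**Distortion.** Fix the starting point. Consider segment $j$, and let $N_j$ be its expected number of steps, so $N_0=2t$ and $N_j=t$ otherwise. The sums below run over its steps, evaluated at the current point $x$ and the proposal $z$.

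Given $x$ and $z$, the expected drop is $\tilde a\log(u_i(x)/u_i(z))$. By (9) and Lemma 2, $\mathbb E\sum a^2\le H_j+N_j\eta^2$. Also, $\mathbb E\sum\delta^2\le\sigma^2N_j$. By Cauchy–Schwarz, the expected distance traveled is

$$\mathbb E\sum\tilde a\,\delta\le\sigma\sqrt{N_j}\Big(\sqrt{H_j+N_j\eta^2}+\eta\sqrt{N_j}\Big)\le\sigma\big(\sqrt{N_jH_j}+2N_j\eta\big). \tag{10}$$

Our choice of $m$ gives $2(L+1)t\eta\le\sqrt t/5$. Summing (10) bounds the distortion by

$$\sigma\sqrt t\Big(\sqrt{2\log(2e/p)}+\sqrt6\sum_{j\ge1}2^{-j/2}+\tfrac15\Big).$$

This implies (4), since $\sqrt{2\log(2e)}<1.85$ and the middle term is less than $5.92$.

**Queries and limit.** There are $(L+1)t$ steps in expectation. Each uses at most $2m$ trials of expected length $O(Lt)$, which gives the query bound. Finally, kernels on a finite space form a compact set. Any limit point as $L\to\infty$ is perfect and satisfies (4). ∎

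## Appendix B. Proof of Theorem 3

We first analyze the algorithm with the exact $\Delta$. By (3), each coordinate of $\phi$ is bounded by $2t$ in absolute value. Put $b=\phi-P\phi=g-P^{Lt}g$. Each coordinate of $b$ is a difference of two probabilities, so $|b_j|\le1$. Also, $|b_j-g_j|\le\epsilon/8$.

**Output law.** Let $\rho$ be the density of $N(0,s^2I_k)$, and start one iteration from $\mu\otimes\rho$. For a bounded function $F$, its expectation at the new state is

$$\mathbb E\int\Big[\min\{\rho(\xi),\rho(\xi+\Delta)\}F(x,\xi+\Delta)+\big(\rho(\xi)-\rho(\xi+\Delta)\big)_+F(z,\xi)\Big]d\xi,$$

where the outer expectation is over $(x,z,\Delta)$. In the first term, substitute $\xi-\Delta$ for $\xi$. In the second, use the fact that $(x,z,\Delta)$ and $(z,x,-\Delta)$ have the same law. The integrand becomes

$$\Big[\min\{\rho(\xi-\Delta),\rho(\xi)\}+\big(\rho(\xi)-\rho(\xi-\Delta)\big)_+\Big]F(x,\xi)=\rho(\xi)F(x,\xi).$$

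Thus $\mu\otimes\rho$ is stationary, and $\hat X\sim\mu$.

**Discrimination.** Let $(X_i,\xi_i)$ be the state after $i$ iterations, continued up to time $T$. Put $\zeta_i=\xi_i-\phi(X_i)$. Whether or not the individual moves, an iteration adds exactly $\Delta$ to $\zeta$. Given the past, $\Delta$ has mean $b(X_i)$, and each of its coordinates has variance at most $4t^2$. From any starting point, therefore,

$$\zeta_T-\zeta_0=\sum_{i=0}^{T-1}b(X_i)+M, \tag{11}$$

where $M$ is a sum of martingale differences and $\mathbb EM_j^2\le4t^2T$.

Now let $X_0\sim\mu$, and let $F$ be a function on $\mathcal X$ with $\mathbb E_\mu F^2\le1$. By stationarity, $(X_0,X_N)$ has the law of $(X_{T-N},X_T)$. Each coordinate of $\zeta_0$ and $\zeta_T$ has $L^2$ norm at most $s+2t$. So (11) gives

$$\mathbb E[b_j(X)F(\hat X)]=\frac1T\,\mathbb E\Big[F(X_T)\sum_{i<T}b_j(X_i)\Big]\le\frac{2s+4t+2t\sqrt T}{T}\le\frac{13\epsilon}{16}.$$

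Hence $\mathbb E[g_j(X)F(\hat X)]\le15\epsilon/16$. The mapping does not use $D$, so

$$\mathbb E[g_j(X)\mid\hat X]=\Pr(D_j=1\mid\hat X)-\Pr(D_j=1).$$

Taking the supremum over $F$ proves (5), with slack.

**Distortion.** Fix any starting point $X_0$, and define the potential

$$\Psi(x,\xi)=|\xi|^2-|\xi-\phi(x)|^2.$$

Direct calculation gives

$$\Psi(x,\xi+\Delta)=\Psi(x,\xi)+2\langle\Delta,\phi(x)\rangle,\qquad\Psi(z,\xi)=\Psi(x,\xi+\Delta)-2s^2\lambda.$$

Let $a=(1-e^{-\lambda})_+$ be the probability of moving, so that $a^2\le a\lambda$. The expected change in $\Psi$ during one iteration is

$$2\langle b(x),\phi(x)\rangle-2s^2\,\mathbb E[a\lambda]\le4kt-2s^2\,\mathbb E[a^2].$$

Initially, $\mathbb E\Psi=-|\phi(X_0)|^2\le0$. At time $T$,

$$\Psi=2\langle\zeta_T,\phi(X_T)\rangle+|\phi(X_T)|^2\ge-4t\|\zeta_T\|_1.$$

By (11), $\mathbb E\|\zeta_T\|_1\le k(s+2t+T+2t\sqrt T)\le2kT$. Summing over the iterations yields $2s^2\sum_{i<T}\mathbb Ea_i^2\le12ktT$. By Cauchy–Schwarz, the expected distance traveled is at most

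$$\sigma\sqrt T\cdot\frac{\sqrt{6ktT}}{s}=4\sqrt6\,\frac{\sigma\sqrt{kt}}{\epsilon}\le9.8\,\frac{\sigma\sqrt{kt}}{\epsilon}.$$

**Implementation.** Run a walk from $x$ through times $0,\ldots,Lt-1$, draw an attribute vector from $p_{D|X}$ at each time, and sum these vectors. Average the result over $m$ walks. Do the same independently from $z$, and let $\hat\Delta$ be the difference.

The triples $(x,z,\hat\Delta)$ and $(z,x,-\hat\Delta)$ have the same law in stationarity. The argument for the output law therefore still applies, and $\hat X\sim\mu$ exactly for every $m$.

With $R=\sqrt k\,Lt$, we have $|\Delta|,|\hat\Delta|\le R$ and $\mathbb E|\hat\Delta-\Delta|\le R/\sqrt m$. Couple the exact and estimated algorithms using the same $\xi_0$, $N$, proposals and acceptance variables, until their decisions first differ. Until then, the accounts have norm at most $|\xi_0|+TR$, and they differ by at most the sum of the estimation errors. Note that $\lambda=(2\langle\xi,\Delta\rangle+|\Delta|^2)/(2s^2)$ and that $a$ is 1-Lipschitz in $\lambda$. From every starting point, the probability $\kappa$ of any disagreement thus satisfies

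$$\kappa\le\frac{T\big(s\sqrt k+(2T+1)R\big)R}{s^2\sqrt m}.$$

The total length of the proposals has $L^2$ norm at most $\sigma T$, so the distortion bound increases by at most $\sigma T\sqrt\kappa$. Both outputs have law $\mu$, so $\mathbb E[g_j(X)F(\hat X)]$ changes by at most $2\sqrt\kappa$. A polynomial $m$ makes $T\sqrt\kappa\le1/5$ and $2\sqrt\kappa\le\epsilon/16$, which completes the proof. ∎

## Appendix C. Proof of Theorem 4

Draw $S$, and apply Algorithm 1 with protected variable $(D,S)$. The group $(d,v)$ has probability $p_D(d)q_v$, where $q_v=\Pr(h(X)=v)\ge q$. This stage has distortion within the stated bound. Given $(D,S)$, its output density lies in $[1-2^{-L},1+2^{-L}]$.

Given $S=v$, we now run the construction of Appendix A backwards, with

$$f=\mathbf 1\{h=v\}/q_v,\qquad p=q_v,\qquad\gamma=\theta^{1/t}.$$

Thus $\beta=\log(1/\theta)$, and a trial succeeds when $h=v$ at its endpoint.

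A *reverse step of index $i$* from $z$ proposes $x$ with probability $P(z,x)u_i(x)/u_{i+1}(z)$, and moves there with probability $\tilde a(x,z)$. Started from $u_{i+1}\mu$, it moves the mass $\mu(x)P(x,z)u_i(x)\tilde a(x,z)$ from $z$ to $x$. This undoes the flow of the forward step, so it maps $u_{i+1}\mu$ to $u_i\mu$.

Make reverse steps of indices $Lt-1,\ldots,0$. Then perform at most $t$ rounds of the following: at the current point $z$, stop with probability $(1-\gamma)f(z)/u_0(z)$, and otherwise make a reverse step of index 0.

**Output law.** By (7), a round started from $u_0\mu$ stops the mass $(1-\gamma)f\mu$ and passes on $\gamma u_0\mu$. Since $\gamma^t=\theta$, the second stage maps $u_{Lt}\mu$ to

$$(1-\theta)f\mu+\theta u_0\mu.$$

This law gives $\{h\ne v\}$ probability at most $\theta$. Its average over $v$ with weights $q_v$ is $\mu$, by linearity in $f$. The actual input law is within a factor $1\pm4\cdot2^{-L}$ of $u_{Lt}\mu$, and this factor carries over to the output. The claims for finite $L$ about (1) and about disagreement follow.

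**Distortion.** Read backwards, the second-stage trajectory consists of the segments in Lemma 2. Its total gain in $\log u_i$ over segment $j$ is therefore at most $H_j$. Segment 0 has at most $2t$ steps, and the others have $t$ steps each. Inequality (9) applies to each proposal, and each proposal has length at most $\bar\sigma$. Thus (10) holds from every starting point, with $\bar\sigma$ in place of $\sigma$. For a polynomial $m$, its sum over the segments is $O\big(\bar\sigma\sqrt{t\log(1/(q\theta))}\big)$.

**Queries and limit.** To sample a reverse proposal, repeatedly draw $x\sim P(z,\cdot)$ and run a trial of index $i$ from $x$, until one succeeds. To sample the stopping decision, run trials of index 0 from $z$ until one succeeds, and stop if that trial drew $G=0$. By (8), each attempt succeeds with probability at least $q\theta/2$. Also $\mathbb EG=O(t)$, so the expected number of queries is polynomial. A limit point of the kernels $p_{S,\hat X|D,X}$ as $L\to\infty$ gives the perfect mapping. ∎
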